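# Lower Bounds and Matching Tilings for the Trade-off Between Cache Levels in Large CNN Layers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-level tile optimizers for convolutional neural networks (CNNs) give up data reuse at one cache level to gain it at another. This paper shows that every schedule of a direct, unit-stride convolution faces this trade-off. Let $\varepsilon_1,\varepsilon_2$ be the fractions by which the data volumes of two caches, of capacities $C_1<C_2$, exceed their single-level lower bounds. We prove that $\varepsilon_1\varepsilon_2\ge\frac1{80}\sqrt{C_1/C_2}$ whenever the outer volume is at most half the inner bound. For large layers and large caches whose capacities grow at least fourfold per level, we determine the attainable excesses at any number of levels, up to absolute constant factors. With two levels, the least common excess is $\Theta((C_1/C_2)^{1/4})$. If write-backs are free, it becomes $\Theta((C_1/C_2)^{1/2})$ for $1\times1$ filters and small $C_1/C_2$.

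## 1 INTRODUCTION

A CNN layer with unit stride and dilation consists of the updates

$$Out[n,k,h,w]\mathrel{+}=In[n,c,h+r,w+s]\cdot Ker[k,c,r,s],$$

which may be executed in any order. Let $N_n,\dots,N_s$ be the seven loop extents, let $G$ be their product, and let $\rho=N_rN_s$. A *pointwise* layer ($\rho=1$) is a classical matrix multiplication.

The MOpt optimizer of Li et al. [1] tiles this computation once for each cache level. It minimizes $\max_l DV^l/BW^l$, where $DV^l$ is the volume of loads and write-backs at level $l$ and $BW^l$ is the bandwidth. Its expression for $DV^l$ involves the tile sizes of two consecutive levels, so the levels compete. We ask whether this competition comes from the use of nested rectangular tiles or from the computation itself. The answer limits what a larger design space could gain. Earlier work approaches the question from three directions.

**Single-level bounds:** A cache of capacity $C$ needs volume $2G/\sqrt{\rho C}$, up to lower-order terms [2, 3]. These bounds do not say whether one schedule can approach them at two levels.

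**Multi-level algorithms:** Cache-oblivious matrix multiplication is within a constant factor of the bound at all levels [4]. Designs that pursue the leading constant encounter trade-offs [5, 6]. Smith and van de Geijn [6] observe that the available theory does not account for them.

**Write-avoiding algorithms:** Carson et al. [7] give the closest lower bound. If an order of matrix multiplication has volume $O(G/\sqrt{C_2})$ with capacity $C_2$, it makes $\Omega(G/\sqrt{C_2})$ writes from a sufficiently smaller cache. Together with [2], this gives $\varepsilon_1=\Omega(\sqrt{C_1/C_2})$ when $\varepsilon_2=O(1)$. That is one point on the curve found here. Their bound does not grow as $\varepsilon_2\to0$, and it does not constrain loads.

**Contributions:** In the model of Sec. 2.1, the paper proves the following.

- The excesses at two levels obey a product lower bound, for every layer size, update order and replacement policy (Theorem 1). At a capacity ratio of 8, one of them is above 10%.
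- When capacities grow at least fourfold per level, pairwise inequalities describe the attainable excesses up to constant factors. For large layers and caches, rectangular tiles under LRU attain them (Theorem 2).
- For pointwise layers and widely separated capacities, a smaller trade-off persists even when only loads count (Theorem 3). Thus no cache-oblivious classical matrix multiplication attains the optimal leading constant for misses at all cache sizes.
- For large pointwise layers, two widely separated capacities and matched bandwidths, the excess in MOpt's formulation can be reduced by an asymptotic factor of at least $\sqrt2$ and at most 4 (Theorem 4).

## 2 OVERVIEW

### 2.1 Machine Model

The caches have capacities $3\le C_1<\dots<C_L$ and unit line size. Write $m_l=\sqrt{C_l}$ and $U=G/\sqrt\rho$.

A *schedule* executes one update per step, accumulating in place. It also specifies the *stays* at each level. A stay is an array element together with an interval of steps during which the element is cached. We require that:

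- stays of the same element at one level are disjoint;
- each step is covered by at most $C_l$ stays at level $l$, including stays of its three operands;
- each stay contains a use of its element.

The last condition is harmless, since deleting other stays only lowers the volume. For an exclusive hierarchy, let $C_l$ be the combined capacity of levels $1,\dots,l$.

Let $X_l$ count the stays of $In$ and $Ker$ at level $l$, and let $Y_l$ count those of $Out$. As in [1], an output is both loaded and written back. Define the *excess* $\varepsilon_l$ and the *load excess* $\eta_l$ by

$$DV^l=X_l+2Y_l=(1+\varepsilon_l)\frac{2U}{m_l},\qquad X_l+Y_l=(1+\eta_l)\frac{2U}{m_l}.$$

Our constructions concern the *large regime*. In it, the filter size, capacity ratios and target excesses are fixed, and the capacities tend to infinity. For each set of capacities, $N_k,N_c,N_h,N_w$ are sufficiently large.

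### 2.2 Key Ideas

Consider two-level tiling of matrix multiplication. The outer cache keeps a square block of $Out$ and buffers $D$ channels of the other arrays. The buffers shrink the side of the block to about $m_2-D$, so $\varepsilon_2\approx D/m_2$. The inner cache must exchange its own block of $Out$ after every $D$ channels, so $\varepsilon_1\approx m_1/D$. The product is about $m_1/m_2$, whichever $D$ is chosen.

An arbitrary schedule has no parameter $D$. It does have an average outer-cache occupancy for $In$ and $Ker$, and an inner-cache write-back rate. Sec. 3 bounds each of these by the excess at its own level. Sec. 4 shows that they cannot both be small. We examine a random interval of the execution, counting its inputs through the outer cache and its outputs through the inner cache.

## 3 ANALYTICAL BOUNDS FROM FOOTPRINTS

For a set $V$ of updates, let $F_A(V)$ be the elements of array $A$ that it uses. Let $F(V)$ be the union over the three arrays. The first inequality below is known [3, 8].

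**Lemma 1.** *Every $V$ satisfies $|V|^2\le\rho\prod_A|F_A(V)|$. If $V$ is a random set that always has at least $z\sqrt\rho$ updates, and $A$ is a possibly random array, then*

$$4z^2\le\big(\mathbb E|F(V)\setminus F_A(V)|\big)^2\;\mathbb E|F_A(V)|.\tag{1}$$

*Proof.* Fix $(r,s)$ and write $p=(n,h,w)$. The updates are triples $(p,k,c)$, and their operands correspond to the three coordinate pairs. Suppose $V$ uses $b_{rs}$ elements of $Ker$ at this filter position. By the Loomis–Whitney inequality [9], it has at most $\sqrt{b_{rs}|F_{In}(V)||F_{Out}(V)|}$ such updates. Summing over $(r,s)$ with Cauchy–Schwarz gives the first claim.

By the AM–GM inequality, it follows that

$$(2z)^{2/3}\le|F(V)\setminus F_A(V)|^{2/3}\,|F_A(V)|^{1/3}.$$

Take expectations and apply Hölder's inequality. ∎

Give each step duration $1/\sqrt\rho$, so that the execution has duration $U$. Put $x_l=X_l/U$ and $y_l=Y_l/U$. Let $\mu_l$ be the time-averaged number of elements of $In$ and $Ker$ at level $l$.

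**Lemma 2.** *For all levels $i,j$, possibly equal, and all real $z>0$,*

$$4z^2\le(\mu_j+x_jz)^2\,(C_i-\mu_i+y_iz).\tag{2}$$

*Proof.* Suppose $z\le U$. Close the time axis into a circle and choose a uniformly random arc of length $z$. The set $V$ of updates that meet the arc has size at least $z\sqrt\rho$.

A stay of duration $\ell$ meets the arc with probability at most $(\ell+z)/U$. Summing over the stays of $In$ and $Ker$ at level $j$ gives

$$\mathbb E|F(V)\setminus F_{Out}(V)|\le\mu_j+x_jz.$$

Summing over the stays of $Out$ at level $i$ gives $\mathbb E|F_{Out}(V)|\le C_i-\mu_i+y_iz$. Now apply (1).

If $z>U$, apply (1) to the whole execution to get $4U^2\le X_j^2Y_i$. The right side of (2) is then at least $(z/U)^3\cdot4U^2\ge4z^2$. ∎

**Lemma 3.** *At every level, $\varepsilon_l>\eta_l\ge0$, and*

$$y_l\le 2\varepsilon_l/m_l,\qquad \mu_l\le C_l\min(1,4\varepsilon_l).$$

*Proof.* Take $i=j=l$ and drop the subscripts. Put $u=\mu+xz$ and $v=m^2-\mu+yz$. For $\lambda>0$, AM–GM and (2) give

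$$u+\lambda v=\tfrac u2+\tfrac u2+\lambda v\ge3(\lambda z^2)^{1/3}.$$

With $\lambda=1$ and $z=m^3$, this says $x+y\ge2/m$. Hence $\eta\ge0$ and $0<y=(x+2y)-(x+y)\le2\varepsilon/m$. Since $y>0$, also $\varepsilon>\eta$.

With $\lambda=2$ and $z=2m^3$, it says $2m^2-\mu+4(1+\varepsilon)m^2\ge6m^2$. Hence $\mu\le4\varepsilon m^2$. Finally, $\mu\le m^2$ by the capacity constraint. ∎

## 4 LOWER BOUND FOR TWO LEVELS

We now use (2) with two different levels. Write $a_+=\max(a,0)$.

**Theorem 1.** *Let $i<j$ and $\delta=\sqrt{C_i/C_j}$. Every schedule satisfies*

$$\varepsilon_i\,\varepsilon_j\ \ge\ \frac{\delta}{20}\big(1-\delta(1+\varepsilon_j)\big)_+^2.$$

*More precisely, for every $v>\delta$,*

$$\varepsilon_i\min(1,4\varepsilon_j)\ \ge\ \delta\,(v^2-\delta^2)\Big(\frac1v-1-\varepsilon_j\Big).\tag{3}$$

*Proof.* Choose $z>0$ with $C_i+y_iz=v^2C_j$. Then (2) gives $2z\le(\mu_j+x_jz)\,vm_j$. Since $x_j\le2(1+\varepsilon_j)/m_j$,

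$$\mu_j\ge\frac{2z}{m_j}\Big(\frac1v-1-\varepsilon_j\Big).$$

Multiply by $y_i$ and substitute $y_iz=(v^2-\delta^2)C_j$. Bounding $y_i\mu_j$ from above by Lemma 3 gives (3).

Let $\theta=\delta(1+\varepsilon_j)$. The first claim is trivial if $\theta\ge1$. Otherwise take $v=\delta(1+\theta)/(2\theta)$. The right side of (3) becomes

$$\frac{\delta^2(1-\theta)^2(1+3\theta)}{4\theta(1+\theta)}\ \ge\ \frac{\delta(1-\theta)^2}{4(1+\varepsilon_j)}.$$

The claim follows from $(1+\varepsilon_j)\min(1,4\varepsilon_j)\le5\varepsilon_j$. ∎

The quantity $\theta$ is the outer volume divided by the inner lower bound. For $\theta\le1/2$, the theorem gives $\varepsilon_i\varepsilon_j\ge\delta/80$. Some restriction on $\theta$ is necessary, because the outer cache can simply copy the contents of a near-optimal inner cache.

**Concrete capacities:** Let $C_j=8C_i$, which is the L2-to-L1 ratio of the i7-9700K used in [1]. If both excesses were at most $0.1$, then (3) with $v=0.6$ would give $0.04\ge0.047$. So one excess is above 10%. For the ratio 32 of the i9-10980XE, taking $v=0.5$ shows that one is above 9%.

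**Optimizing the outer level alone:** The best-known single-level schedule of [2] has $\varepsilon_j=O(1/m_j)$ on large matrices. Suppose any schedule of matrix multiplication does this well and has $\theta\le1/2$. Theorem 1 gives $\varepsilon_i=\Omega(m_i)$, that is, $DV^i=\Omega(G)$. The inner cache then achieves only constant reuse, even if it is a fixed fraction of the outer cache.

## 5 MULTI-LEVEL TILE-SIZE SELECTION

Up to constant factors, pairs of levels are the only obstruction. Put $\delta_{ij}=m_i/m_j$. Call a positive vector $e=(e_1,\dots,e_L)$ *admissible* if

$$(e_i+\delta_{ij}^2)\,e_j\ \ge\ \delta_{ij}\qquad\text{for all }i<j.$$

**Theorem 2.** *Suppose $C_{l+1}\ge4C_l$ for all $l<L$.*

*(a) For every schedule, the vector $9\varepsilon$ is admissible.*

*(b) For every admissible $e$, in the large regime, a nested rectangular tiling has $\varepsilon_l\le17e_l$ at all levels. Each level may use fully associative LRU replacement on the full access sequence.*

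*Proof of (a).* Put $\delta=\delta_{ij}\le1/2$ and $\xi=\delta\varepsilon_j$. By Theorem 1,

$$\frac{(9\varepsilon_i+\delta^2)\,9\varepsilon_j}{\delta}\ge\frac{81}{20}\Big(\frac12-\xi\Big)_+^2+9\xi\ge\frac{81}{20}\Big(\frac14-\xi\Big)+9\xi>1.\qquad∎$$

For (b), we first compute the cost of a family of tilings and then select its parameters.

### 5.1 Cost Expressions

Take positive reals $T_l,D_l$ such that $T_l/T_{l-1}$ and $D_l/D_{l-1}$ are integers for $l\ge2$. Put $D_0=0$. In the large regime, these parameters scale in proportion to the $m_l$. Suppose that each level either is *skipped*, meaning $(T_l,D_l)=(T_{l-1},D_{l-1})$, or satisfies

$$T_l^2+4T_lD_{l-1}<C_l.\tag{4}$$

Level 1 is never skipped.

**Lemma 4.** *Under these conditions, a nested tiling with LRU has $DV^l\le(1+o(1))(2/T_l+2/D_l)\,U$ at every level.*

*Proof.* A level-1 *column* covers:

- a square of output pixels in one image, of side $\lfloor\rho^{1/4}\sqrt{T_1}\rfloor$;
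- $\lfloor T_1/\sqrt\rho\rfloor$ output channels and $\lfloor D_1/\sqrt\rho\rfloor$ input channels;
- all filter positions.

It is executed one input channel at a time. We call these pieces its *slabs*.

A level-$l$ column is a grid of level-$(l-1)$ columns. It has $T_l/T_{l-1}$ of them along each of $k$ and $w$, and $D_l/D_{l-1}$ along $c$. Those with the same range of $c$ form a slab, and the slabs are executed in order.

Both sides of the pixel region tend to infinity, so the input halo is negligible. Up to factors $1+o(1)$, a level-$l$ column therefore has duration $T_l^2D_l$. It uses $T_l^2$ elements of $Out$ and $T_lD_l$ elements of each other array. Two consecutive slabs use at most $(1+o(1))(T_l^2+4T_lD_{l-1})$ elements, which fit in the cache by (4).

Each element of $In$ or $Ker$ occurs in just one slab of the column, and each output occurs in all of them. Consecutive uses within the column thus lie in the same slab or in adjacent slabs. LRU loads each element at most once during the column, giving volume at most $(1+o(1))(2T_lD_l+2T_l^2)$.

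A skipped level has the same columns as an earlier level and a larger cache, so the same argument applies. Columns truncated by the boundary of the layer obey the same cost bound and form a vanishing fraction of all columns. ∎

### 5.2 Selecting the Tile Sizes

Put $\tau_l=m_l/(1+4e_l)$ and $d_l=m_l/(4e_l)$.

```
(T[1], D[1]) = (tau[1], d[1])
for j = 2..L:
    (T, D) = (T[j-1], D[j-1])
    if 1/T + 1/D <= (1 + 16 e[j]) / m[j]:
        (T[j], D[j]) = (T, D)              // skip
    else:
        T[j] = T * floor(tau[j] / T)
        D[j] = D * ceil(d[j] / D)
```
**Algorithm 1: Tile selection for an admissible target**

*Proof of Theorem 2(b).* We show by induction that the parameters satisfy the conditions of Sec. 5.1, together with

$$T_j\le D_j,\qquad \frac1{T_j}+\frac1{D_j}\le\frac{1+16e_j}{m_j},\qquad D_j\le2d_i\ \text{ for some }i\le j.\tag{5}$$

This is immediate for $j=1$ and when the skip test succeeds. Suppose the test fails at level $j$. Choose $i<j$ with $D\le2d_i$, and put $\delta=\delta_{ij}$.

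If $e_i\le\delta^2$, admissibility gives $e_j\ge1/(2\delta)$. The parameters chosen so far are nondecreasing, so

$$\frac1T+\frac1D\le\frac{1+16e_i}{m_i}\le\frac5{m_i}\le\frac{10e_j}{m_j}.$$

The test would then have succeeded. Hence $e_i>\delta^2$, and admissibility gives $2e_ie_j\ge\delta$. Therefore

$$T\le D\le\frac{m_i}{2e_i}\le e_jm_j.$$

Write $e,m,\tau$ for $e_j,m_j,\tau_j$. There are two cases.

**Case $e\le1/4$:** Here $T/\tau\le e(1+4e)\le1/2$ and $T_j\ge\tau-T$. Thus

$$m/T_j\le(1+4e)(1+2T/\tau)\le1+4e+2e(1+4e)^2\le1+12e.$$

**Case $e>1/4$:** The failed test and $T\le D$ give $T<2m/(1+16e)\le\tau$. Thus $T_j\ge\tau/2$ and $m/T_j\le2+8e\le1+12e$.

In both cases $T_j$ is a positive multiple of $T$. We also have $m/D_j\le4e$ and $T_j\le\tau<d_j\le D_j$. Either $D_j=D$ or $D_j<2d_j$. This proves (5). Condition (4) holds because

$$T_j^2+4T_jD\le m^2\Big(\frac1{(1+4e)^2}+\frac{4e}{1+4e}\Big)<m^2.$$

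Lemma 4 now gives $\varepsilon_l\le16e_l+o(1)$. ∎

**Summary:** A target value $\Gamma$ for MOpt's objective allows an excess $b_l=\Gamma\,BW^lm_l/(2U)-1$ at level $l$. No schedule attains $\Gamma$ unless $9b$ is admissible. If $b/17$ is admissible, Algorithm 1 attains it in the large regime. For two levels, the least possible value of $\max(\varepsilon_1,\varepsilon_2)$ is $\Theta((C_1/C_2)^{1/4})$.

## 6 EFFECT OF PARALLELISM

Suppose $P$ cores each have a private cache of capacity $C_i$ and share level $j$. Their updates are interleaved in one sequence. Each update needs its operands in the shared cache and in the private cache of its core. Let $X_i,Y_i$ be totals over the cores, and define $\varepsilon_i$ as before.

**Corollary 1.** *Every such schedule satisfies $\varepsilon_i\varepsilon_j\ge\frac{\delta}{20}\big(1-\sqrt P\,\delta(1+\varepsilon_j)\big)_+^2$, where $\delta=\sqrt{C_i/C_j}$.*

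*Proof.* Lemmas 1–3 hold for any subset of the updates. Apply Lemma 3 to each core and sum, obtaining $x_i+y_i\ge2/m_i$. Hence $y_i\le2\varepsilon_i/m_i$.

Inequality (2) holds with $PC_i$ in place of $C_i-\mu_i$. So (3) holds for $v>\sqrt P\delta$, with $v^2-P\delta^2$ in place of $v^2-\delta^2$. Finish as in Theorem 1, using $\theta=\sqrt P\delta(1+\varepsilon_j)$ and $v=\sqrt P\delta(1+\theta)/(2\theta)$. ∎

For fixed $P$ and $\delta$, the two excesses cannot both vanish while $PC_i<C_j$.

This threshold is sharp. Take a pointwise layer, let $P$ and $C_i$ be perfect squares, and let $PC_i=C_j$. Assign the cores a $\sqrt P\times\sqrt P$ grid of output blocks of side $m_i-1$. Advance them together, one input channel at a time. The blocks and one channel of operands fit at both levels. Both excesses tend to $1/(m_i-1)$ as the layer grows.

## 7 COUNTING ONLY LOADS

Write-backs make $Out$ the preferred array to keep in cache. When only loads count, any of the three arrays can play this role, and the choice may change over time. This section considers pointwise layers and two levels, with $\delta=m_1/m_2$. All implied constants are absolute.

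**Theorem 3.** *There is a constant $\kappa\in(0,1)$ with the following property. Suppose $\rho=1$, the numbers $m_1,m_2$ are even integers, and $G\ge2m_2^3$. Every schedule with $\delta(1+\eta_2)\le\kappa$ satisfies*

$$\eta_1(1+\eta_2)\ge\kappa\delta\qquad\text{and}\qquad\eta_2(1+\eta_1)\ge\kappa\delta.$$

*In particular, if $\delta\le\kappa/2$, every schedule has $\max(\eta_1,\eta_2)\ge\kappa\delta/2$.*

### 7.1 Structure of Near-Optimal Schedules

Identify updates with points of $\mathbb Z^3$, so that the sets $F_A(V)$ are the three coordinate projections. A *box* is a Cartesian product of three finite sets, called its sides. We use the following result of Ellis, Friedgut, Kindler and Yehudayoff [10, Corollary 3].

> If a finite $V\subset\mathbb Z^3$ satisfies $|V|\ge(1-\gamma)\prod_A|F_A(V)|^{1/2}$, then some box $B$ has $|V\triangle B|=O(\gamma)|V|$.

Fix one of the two levels, with capacity $m^2$ and load excess $\eta$. Number the steps cyclically and put $H=m^3/2$. The *block* $V_t$ consists of the $H$ updates starting at step $t$. Let $\sigma(t)$ be an array with the largest footprint in $V_t$. A stay *crosses* $t$ if it covers steps $t-1$ and $t$.

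**Lemma 5.** *There is a function $\gamma(t)\ge0$ with mean at most $6\eta$ such that, for every $t$, we have $|F(V_t)|\le(3+\gamma(t))m^2$ and:*

*(i) Only $O(\gamma(t))m^2$ stays of arrays other than $\sigma(t)$ cross $t$.*

*(ii) If $\sigma(t-H)=\sigma(t)=A$, then $|F_A(V_t)\setminus F_A(V_{t-H})|=O(\gamma(t))m^2$. If $\sigma(t-H)\ne\sigma(t)$, then $|F(V_t)|=O(\gamma(t))m^2$.*

*Proof.* Consider the three windows

$$W^-=V_{t-2H}\cup V_{t-H},\qquad W^0=V_{t-H}\cup V_t,\qquad W^+=V_t\cup V_{t+H}.$$

Each has $m^3$ updates, and $W^-$ and $W^+$ are disjoint. By Lemma 1 and AM–GM, each window uses at least $3m^2$ elements. Write the number of stays meeting it as $(3+\Delta)m^2$, so that $\Delta\ge0$. For random $t$, the expected number is at most $m^2+2(1+\eta)m^2$, so $\mathbb E\Delta\le2\eta$.

Let $\gamma=\gamma(t)$ be the sum of the three values of $\Delta$. The bounds on its mean and on $|F(V_t)|$ follow. Claims (i) and (ii) are trivial when $\gamma$ exceeds a fixed positive constant, so assume that $\gamma$ is sufficiently small.

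**Each window is nearly a box.** For each window $W$, the product of the three projection sizes is at most $(1+\gamma/3)^3m^6$. The cited result gives a box $B$ with $|W\triangle B|=O(\gamma)m^3$.

An element of $F_A(B)\setminus F_A(W)$ accounts for a whole line of $B$ that is missing from $W$. Consequently,

$$|F_A(B)\setminus F_A(W)|\le|F_A(B)|\,\frac{|B\setminus W|}{|B|}=O(\gamma)|F_A(B)|.\tag{6}$$

Hence $|F(B)|\le(3+O(\gamma))m^2$. On the other hand, $|F(B)|\ge3|B|^{2/3}\ge(3-O(\gamma))m^2$. This near-equality in AM–GM forces every side of $B$ to have between $0.99m$ and $1.01m$ points.

It also follows that $W$ uses at least $(3-O(\gamma))m^2$ elements of $F(B)$. Therefore

$$\text{all but }O(\gamma)m^2\text{ of the stays meeting }W\text{ belong to elements of }F(B).\tag{7}$$

Call the three boxes $B^-,B^0,B^+$.

**The boxes advance along one axis.** The boxes $Q^-=B^0\cap B^-$ and $Q^+=B^0\cap B^+$ differ from $V_{t-H}$ and $V_t$, respectively, in $O(\gamma)m^3$ points. Each therefore fills a fraction $1/2+O(\gamma)$ of $B^0$. They overlap in a fraction $O(\gamma)$ and leave a fraction $O(\gamma)$ uncovered.

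Measure densities relative to the sides of $B^0$, and denote sides by subscripts. Every side of $Q^\pm$ has density at least $0.4$. Since the overlap is small, on some axis the two sides intersect in density at most $0.1$. Say this is the third axis. Then $Q_3^-\setminus Q_3^+$ has density at least $0.3$.

A point of $B^0$ is uncovered if its third coordinate lies in this set and its first two lie outside $Q_1^-\times Q_2^-$. So $Q_1^-\times Q_2^-$ has density $1-O(\gamma)$. By symmetry, so does $Q_1^+\times Q_2^+$. Both sides $Q_3^\pm$ thus have density $1/2+O(\gamma)$.

The box $B^-\cap B^+$ has $O(\gamma)m^3$ points, because $W^-$ and $W^+$ are disjoint. For $a=1,2$, the set $B_a^-\cap B_a^+$ contains $Q_a^-\cap Q_a^+$ and so has at least $m/2$ points. Hence

$$|B_3^-\cap B_3^+|=O(\gamma)m.\tag{8}$$

**One array is stationary.** Let $A$ be the array that is not indexed by the third axis. Apply the argument for (6) to $Q^\pm$. It shows that both $V_{t-H}$ and $V_t$ use all but $O(\gamma)m^2$ elements of $F_A(B^0)$. By (7), they use only $O(\gamma)m^2$ other elements of $A$.

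For another array $A'$, (7) places all but $O(\gamma)m^2$ elements of $F_{A'}(V_t)$ in

$$F_{A'}(B^0)\cap F_{A'}(B^+)=F_{A'}(Q^+).$$

This set has at most $0.6m^2$ elements. The same reasoning applies to $V_{t-H}$ and $Q^-$. So $\sigma(t-H)=\sigma(t)=A$, and (ii) follows.

A stay crossing $t$ meets both $W^-$ and $W^+$. By (7), with $O(\gamma)m^2$ exceptions, its element lies in $F(B^-)\cap F(B^+)$. By (8), this set contains $O(\gamma)m^2$ elements of arrays other than $A$. Different crossing stays have different elements, so (i) follows. ∎

### 7.2 Proof of Theorem 3

Let $q_l=2(1+\eta_l)/m_l$ be the number of loads per update. Then $q_1\le3$, since each stay contains a use. The hypothesis says that $m_1q_2\le2\kappa$. We take $\kappa$ sufficiently small and choose $t$ uniformly at random.

**Short windows:** Let $z=\lfloor1/(2q_1q_2^2)\rfloor$. The quantity being rounded is at least $1/(6\kappa^2)\ge1$ and at most $m_1m_2^2/16$. So $1/(4q_1q_2^2)\le z\le G$.

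Let $V$ be the $z$ updates starting at $t$, and let $A=\sigma(t)$ be defined at level 2. A stay that meets $V$ either crosses $t$ or begins within $V$. Lemma 5(i) at level 2 and the capacity of level 1 give

$$\mathbb E|F(V)\setminus F_A(V)|\le O(\eta_2)C_2+q_2z,\qquad \mathbb E|F_A(V)|\le C_1+q_1z\le1/q_2^2.$$

By (1), $2q_2z\le O(\eta_2)C_2+q_2z$. Thus $\eta_2C_2=\Omega(1/(q_1q_2))$, which says

$$\eta_2(1+\eta_1)(1+\eta_2)=\Omega(\delta).$$

This gives $\eta_2(1+\eta_1)=\Omega(\delta)$ when $\eta_2\le1$. That conclusion is trivial when $\eta_2>1$.

**Long windows:** Now define $H$, $\sigma$ and $\gamma$ at level 1. Since $Hq_2\le\kappa C_1\le C_2$, there is a multiple $z$ of $H$ in $[C_2/(2q_2),\,C_2/q_2]$. It satisfies $z\le m_2^3/2\le G$.

Divide the $z$ updates starting at $t$ into blocks, and label each block by $\sigma$. Let $A$ be the most frequent label and $V$ the union of the blocks with that label. Then $|V|\ge z/3$.

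Scan the blocks in order. The first uses at most $(3+\gamma)C_1$ elements. By Lemma 5(ii), each later block labelled $A$ adds $O(\gamma)C_1$ elements to $F_A(V)$, with $\gamma$ evaluated at its starting step. Every starting step is uniformly distributed, so

$$\mathbb E|F_A(V)|\le3C_1+O(\eta_1)C_1z/H=3C_1+O(\eta_1z/m_1).$$

Counting stays at level 2 gives $\mathbb E|F(V)|\le C_2+q_2z\le2C_2$. Applying (1) with $z/3$ yields

$$\frac1{36q_2^2}\le3C_1+O\Big(\frac{\eta_1C_2}{m_1q_2}\Big).$$

For small $\kappa$, the term $3C_1\le12\kappa^2/q_2^2$ is at most half the left side. Hence $\eta_1=\Omega(m_1/(q_2C_2))=\Omega(\delta/(1+\eta_2))$.

Decreasing $\kappa$ if necessary proves both inequalities. The last claim of the theorem follows by treating $\eta_2\le1$ and $\eta_2>1$ separately. ∎

### 7.3 Matching Schedules

We alternate the resident array between levels, as in [6, 11]. Let $\delta\le1/4$ and $T_1=m_1-1$. Let $T_2$ be the largest multiple of $T_1$ not exceeding $m_2-m_1$.

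Level 2 keeps a $T_2\times T_2$ block of $Out$ and buffers $T_1$ channels. Level 1 keeps a $T_1\times T_1$ block of $Ker$ while $T_2$ pixels pass through it. These fit, since $T_2^2+2T_2T_1\le C_2$ and $T_1^2+2T_1\le C_1$. The loads per update tend to $2/T_1+1/T_2$ and $2/T_2$. Thus $\eta_1,\eta_2=O(\delta)$ in the large regime.

The unbalanced cases of Theorem 3 are matched by Theorem 2(b), with $e=(E,\delta/E)$ or $e=(\delta/E,E)$ for $E\ge1$. For small $\delta$, the least common excess is therefore $\Theta(\delta)$ for loads alone and $\Theta(\sqrt\delta)$ with write-backs.

## 8 COMPARISON WITH THE MOPT DESIGN SPACE

Suppose two levels have *matched* bandwidths, meaning $BW^1m_1=BW^2m_2$. The two single-level bounds then predict the same time. MOpt's objective exceeds that time by the fraction $\max(\varepsilon_1,\varepsilon_2)$.

**Theorem 4.** *Consider pointwise layers in the large regime, and then let $\delta=\sqrt{C_1/C_2}\to0$. The optimum of $\max(\varepsilon_1,\varepsilon_2)$ in MOpt's formulation is $(1+o(1))\sqrt\delta$. The optimum over all schedules lies between $(\frac14-o(1))\sqrt\delta$ and $(\frac1{\sqrt2}+o(1))\sqrt\delta$.*

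*Proof.* **Lower bound:** Taking $v=1/2$ in (3) gives $\varepsilon_1\varepsilon_2\ge\frac{\delta}{16}(1-4\delta^2)(1-\varepsilon_2)$, which implies the stated bound.

**MOpt's optimum:** Put $T_p=T_nT_hT_w$. The capacity constraint of [1] becomes $T_pT_k+T_c(T_p+T_k)\le C_l$. By the cost rules in Sec. 3.2 of [1], its eight permutation classes give three expressions for the volume per update:

$$\frac1{T_k}+\frac1{T_p}+\frac2{T_c'},\qquad \frac1{T_k}+\frac1{T_p'}+\frac2{T_c},\qquad \frac1{T_k'}+\frac1{T_p}+\frac2{T_c}.$$

Primes denote extents of the enclosing tile, or of the layer. The last two expressions are at least $2\sqrt2/m_l$. If both excesses are below $\sqrt2-1$, both levels must therefore use the first.

Let $D=T_c$ and $T=\sqrt{T_pT_k}$ at level 2. The level-1 expression is at least $2/m_1+2/D$, so $\varepsilon_1\ge m_1/D$. The level-2 expression gives $T\ge m_2/(1+\varepsilon_2)$. Since $T^2+2TD\le C_2$,

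$$D\le\frac{m_2}{2}\Big(1+\varepsilon_2-\frac1{1+\varepsilon_2}\Big)\le\varepsilon_2m_2.$$

Thus $\varepsilon_1\varepsilon_2\ge\delta$. To attain this asymptotically, use square output blocks and $D=\sqrt\delta\,m_2$. Take the inner side $T_1=\lfloor m_1\rfloor-1$. Round $m_2-D$ down to a multiple of $T_1$ for the outer side $T_2$.

**A better schedule:** Following [6], keep only one of the two panels in the outer cache. Process each slab of $D$ channels one group of $T_1$ pixels at a time. Retain the slab's $Ker$ elements throughout, but only the current group's $In$ elements. With explicit replacement this needs $T_2^2+(T_2+T_1)D$ words.

Take $D=\sqrt{2\delta}\,m_2$, and let $T_2$ be $m_2-m_1-D/2$ rounded down to a multiple of $T_1$. The space needed is at most $(m_2-m_1)^2+m_1D\le C_2$. In the large regime,

$$\varepsilon_1\to m_1/D=\sqrt{\delta/2},\qquad \varepsilon_2=\sqrt{\delta/2}+O(\delta).\qquad∎$$

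## 9 RELATED WORK

**Data movement lower bounds:** Hong and Kung [12] introduced the partition of an execution into segments. Irony, Toledo and Tiskin [13] combined it with the Loomis–Whitney inequality. Smith et al. [2] obtained the constant 2 by optimizing the segment length, and the bound $\eta_l\ge0$ in Lemma 3 is an averaged form of their argument. The convolution bounds are from [3, 8]. Averaging footprints over windows comes from working-set theory [14].

**Several cache sizes:** Savage [15] extended segment bounds to hierarchies, one level at a time. Conflicts between memory configurations are known for specially constructed computation graphs [16] and for sorting and permuting [17]. Carson et al. [7] used an interval chosen for a larger cache to bound the writes of a smaller one. Theorem 1 builds on that idea. Its additional ingredient is the occupancy bound $\mu_j\le4\varepsilon_jC_j$, which makes much shorter intervals informative as $\varepsilon_j\to0$.

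**Multi-level tiling:** The constructions here use standard blocking, as in [1, 5, 6, 11]. Those papers compare choices within particular families of algorithms. Theorems 2–4 compare such families with all schedules.

## 10 DISCUSSION

The trade-offs are determined up to constant factors in the excess. The exact constant in Theorem 4 remains open between $1/4$ and $1/\sqrt2$. Theorem 3 is proved only for pointwise layers, since larger filters would need a stability version of Lemma 1.

Theorem 1 holds for layers of any size, but it need not be tight for small ones, where compulsory traffic and halos can dominate. All results concern modeled data volumes. They predict a longer running time only when both levels are close to limiting performance. Winograd and FFT convolution are outside the model.

## 11 CONCLUSION

The competition between cache levels in MOpt's cost model is a property of direct convolution. Every update order faces it, and for large layers nested rectangular tiles attain the resulting trade-off up to constant factors in the excess. For large pointwise layers on two widely separated levels with matched bandwidths, a larger design space can reduce MOpt's excess by an asymptotic factor between $\sqrt2$ and 4.
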